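# Half-integral network flows with integer arcs: excluded minors, total dual integrality and cut-rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the matrices obtained from network matrices by multiplying some columns by 2. They describe flow problems with half-integral data in which prescribed arcs must carry integral flow. We prove that such a matrix has cut-rank at most 1 if and only if it has neither of two matrices, $A_3$ and $A_7$, as a minor. For this class, the conjecture of Gerards and Schrijver, recently disproved by Del Pia, therefore becomes true once one matrix is added to its list. The same two minors characterize the matrices of the class for which an explicit system of cut inequalities is totally dual integral for all integral bounds. Within the class, these equivalent properties can be tested in polynomial time, and when they hold the integer programs can be solved in polynomial time.

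**Keywords:** Network matrices, total dual integrality, cut-rank, Edmonds–Johnson property, excluded minors.

## 1 Introduction

An integral matrix $A$ has *cut-rank at most 1*, or the *Edmonds–Johnson property*, if one round of Chvátal cuts gives the integer hull of

$$b\le A\xi\le b',\qquad l\le \xi\le u \tag{1}$$

for all integral vectors $b,b',l,u$. Let $M_I$ denote a matrix $M$ with the columns in $I$ doubled. We study $A=M_I$ for an arbitrary network matrix $M$.

Thus there is a digraph $G=(V,E)$ with a spanning tree whose arcs index the rows of $M$, while the other arcs index the columns. A vector $\xi$ determines a circulation $x$, with $x_e=2\xi_e$ on $I$, $x_e=\xi_e$ on the other non-tree arcs, and $M_I\xi$ on the tree. The integral solutions of (1) correspond to the integral circulations that are even on $I$ and satisfy certain bounds $\alpha\le x\le\beta$. Halving $x$ gives a mixed-integer flow problem with half-integral data. Feasibility is NP-complete for such problems [3].

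We call the arcs in $F=I$ *even*, the other arcs *plain*, and the pair $(G,F)$ a *network*. Let $H=G-F$. If an integral circulation is even on $F$, then its odd arcs form an Eulerian subgraph of $H$. Hence, for every cut $K$ of $H$ and every partition $K=K^+\cup K^-$,

$$\frac{x(K^+)-x(K^-)}2\ \ge\ \left\lceil\frac{\alpha(K^+)-\beta(K^-)}2\right\rceil \tag{2}$$

is a Chvátal inequality for (1), with integral coefficients in $\xi$.

The Edmonds–Johnson property holds for integral matrices whose columns have $\ell_1$-norm at most 2 [10] and for integral binet matrices [1]. Gerards and Schrijver [11] characterized it when the rows have $\ell_1$-norm at most 2. Del Pia and Zambelli [7], extending [4], proved it for $M_I$ when $M$ is totally unimodular with two nonzeros per row, by exhibiting a totally dual integral system of cuts.

A *minor* of a matrix is obtained by deleting, permuting or negating rows and columns, halving rows with only even entries, and pivoting on entries equal to 1. The Edmonds–Johnson property passes to minors (see [5]). Gerards and Schrijver conjectured that two excluded minors, $A_3$ and $A_4$, characterize it among integral matrices whose nonsingular submatrices have half-integral inverses. Del Pia, Musitelli and Zambelli [6] confirmed this for those that arise by doubling columns of node-edge incidence matrices of bidirected graphs. Del Pia [5] then refuted the conjecture with three further minimal obstructions, $A_6$, $A_6^+$ and $A_7$. We need only two of the five:

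$$A_3=\begin{pmatrix}1&2&0\\1&2&2\\1&0&2\end{pmatrix},\qquad
A_7=\begin{pmatrix}0&0&1&-1&2&-2&2\\0&1&1&0&2&0&0\\0&1&0&1&0&2&0\\1&0&1&0&2&0&0\\1&0&0&1&0&2&0\end{pmatrix}.$$

**Example 1.** Let $N_3$ be a plain 4-cycle with two even diagonals. Its matrix is $A_3$. Let $N_7$ be a plain prism (two triangles joined by three disjoint rungs) with an even arc parallel to each rung. Its matrix is $A_7$. One triangle consists of column 1 and rows 4, 5, and the other of column 2 and rows 2, 3. The rungs are columns 3, 4 and row 1.

So the conjecture already fails for flows. We show that $A_7$ is the only reason.

**Theorem 1.** *Let $M$ be a network matrix, let $I$ be a subset of its columns, and let $A=M_I$. The following are equivalent.*

*(a) $A$ has the Edmonds–Johnson property.*

*(b) For all integral $b,b',l,u$, the system (1), (2) is totally dual integral.*

*(c) Neither $A_3$ nor $A_7$ is a minor of $A$.*

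The matrices of [6] that come from digraphs correspond to networks in which one node is joined to all others by plain arcs. Theorem 1 removes this restriction and adds total dual integrality. It does not cover all totally unimodular $M$: the obstruction $A_6$ comes from the transpose of a network matrix [5].

For 3-connected $G$, the proof shows that the properties hold in exactly two situations. Either all even arcs meet one node, as in the flow formulation of matching, or the network is *flat*, a condition related to planarity. We treat flat networks with L-convexity, which Zambelli [19] recently applied to mixed-integer dual network problems.

We will use three known theorems.

**Theorem 2** (Seymour [18]; see [16, Chapter 29]). *Suppose the edges of a graph have integer lengths $\ell_e$ and every cycle has even nonnegative length. Then there is a multiset of cuts, each with exactly one negative edge, that covers every edge $e$ at most $|\ell_e|$ times, with equality for negative edges.*

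**Theorem 3** (Murota [13, Theorem 8.16]). *Let $f:\mathbb Z^n\to\mathbb Z$ and $h:\mathbb Z^n\to\mathbb Z\cup\{+\infty\}$, $h\not\equiv+\infty$, be submodular and invariant under adding the all-ones vector. If $f+h\ge\mu$, where $\mu\in\mathbb Z$, then there are $m\in\mathbb Z^n$ and $\nu\in\mathbb Z$ such that $f(p)+m^\top p\ge\nu$ and $h(p)-m^\top p\ge\mu-\nu$ for all $p$.*

**Theorem 4** (Lovász [12, Problem 6.67]). *Three disjoint edges of a simple 3-connected graph lie on a common cycle or form a cut.*

Section 2 treats the two basic types of network, Section 3 proves Theorem 1, and Section 4 gives the algorithms. Unless called directed, paths and cycles ignore directions. Disjoint paths are node-disjoint.

## 2 Star case and flat case

### 2.1 Potentials

We now allow any digraph $G$ and any $F\subseteq E$. A maximal forest of $G$ is *admissible* if it contains a maximal forest of $H$. The *matrix* of $(G,F)$ expresses a circulation on an admissible forest in terms of the remaining arcs, with flow on even arcs measured in units of 2. It is integral, and for the networks of Section 1 it is $M_I$.

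Let $\partial x(v)$ be the outflow minus the inflow at $v$, and put

$$\Lambda_2=\{x\in\mathbb Z^E: x_F\text{ and }\partial x\text{ are even}\},\qquad \Lambda=\{x\in\Lambda_2:\partial x=0\}.$$

The odd arcs of $x\in\Lambda_2$ form an Eulerian subgraph of $H$. So the restriction of $x$ to a block of $G$ or of $H$ is again in $\Lambda_2$.

A *cost* is a function $\varphi(x)=\sum_e\varphi_e(x_e)$, where each $\varphi_e$ is convex and integer valued, has bounded increments, and is defined on $2\mathbb Z$ for even arcs and on $\mathbb Z$ for plain arcs. A cost that is bounded below on a lattice is bounded below on each of its translates. For $\pi\in\frac12\mathbb Z^V$, let $\varphi^\pi(x)=\varphi(x)+\pi^\top\partial x$.

Write $g\sqsubseteq d$ if every $g_e$ lies between 0 and $d_e$. By convexity,

$$\varphi^\pi(x+g)+\varphi^\pi(x'-g)\le\varphi^\pi(x)+\varphi^\pi(x')\quad\text{whenever } g\sqsubseteq x'-x. \tag{3}$$

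A network is *priceable* if, for every cost $\varphi$ with finite minimum $\mu$ on $\Lambda$, there is $\pi\in\frac12\mathbb Z^V$ with $\varphi^\pi\ge\mu$ on $\Lambda_2$. Potentials can be shifted by a constant, so a network is priceable if all blocks of $G$ are.

**Lemma 1.** *The matrix of a priceable network satisfies (a) and (b) of Theorem 1.*

*Proof.* By [9], it suffices to prove (b). Suppose first that (1) has an integral solution. An integral objective in $\xi$ has the form $w^\top x$, with $w$ integral on plain arcs and half-integral on even arcs. Translate so that $x=0$ is an integral minimizer.

Apply priceability to $\varphi_e(t)=w_et+N\operatorname{dist}(t,[\alpha_e,\beta_e])$, with $N$ a large integer. Define $y\in\mathbb Z^E$ by $\frac12y^\top x=w^\top x+\pi^\top\partial x$. Then $y^\top x\ge0$ for every $x\in\Lambda_2$ within the bounds, and $y$ has even sum on every cycle of $H$. After reversing arcs, $y\ge0$. We must write $\frac12y^\top x$ as a nonnegative integral combination of inequalities tight at 0.

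If $y_e>0$ then $\alpha_e\ge-1$, since otherwise $-2\chi(e)$ is within the bounds. For an even arc this means $\alpha_e=0$, and we use $y_e$ copies of $x_e/2\ge0$. Give each plain arc the length

$$\ell_e=\begin{cases}-y_e&\text{if }\alpha_e<0,\\ y_e&\text{if }\alpha_e=0<\beta_e,\\ y_e+2N'&\text{if }\alpha_e=\beta_e=0,\end{cases}$$

with $N'$ a large integer. Every cycle of $H$ has even length. This length is nonnegative: a cycle with no arc of the third kind supports a $\pm1$ vector $x\in\Lambda_2$ within the bounds for which $y^\top x$ is its length.

Take the cuts given by Theorem 2. Each such cut $K$ has $\alpha(K)=-1$, so (2) contains $x(K)/2\ge0$. Subtract their incidence vectors from $y$. The remainder $r$ on the plain arcs is supported where $\alpha_e=0$, and is negative only where also $\beta_e=0$. It has even sum on every cycle, so its odd entries form a cut $K_0$, possibly empty. We use $x(K_0)/2\ge0$ once, and obtain the integral vector $(r-\chi(K_0))/2$ from tight bounds.

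Now suppose (1) has no integral solution. Relax its bounds one unit at a time until one appears. At that moment (1), (2) define an integral polytope, and all its integral points violate the bound just relaxed. So the preceding polytopes are emp.$\square$

A *star network* is one in which all even arcs meet a single node $r$.

**Lemma 2.** *In a star network, let $U\subseteq V\setminus\{r\}$ and $\Lambda^U=\{x\in\Lambda_2:\partial x=0\text{ on }U\}$. If $\varphi^\sigma\ge\mu$ on $\Lambda^U$, then $\varphi^\pi\ge\mu$ on $\Lambda_2$ for some half-integral $\pi$ that equals $\sigma$ outside $U$. In particular, star networks are priceable.*

*Proof.* We remove one node $v$ from $U$ at a time. Let $d\in\Lambda^{U-v}$ with $\partial d(v)>0$. Detach from $r$ each end of an even arc, making it a new node. The boundary of $d$ remains even.

Decompose $d$ conformally into cycles and source-sink paths. Viewed as edges between their ends, the paths form an Eulerian multigraph. Summing the paths along one of its cycles through $v$ gives $g\in\Lambda^{U-v}$ with $g\sqsubseteq d$ and $\partial g(v)=2$.

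By (3), the integer-valued function $h(t)=\min\{\varphi^\sigma(x):x\in\Lambda^{U-v},\ \partial x(v)=2t\}$ is convex. If $k$ is an integral subgradient at 0, replace $\sigma_v$ by $\sigma_v-k/2$. $\square$

### 2.2 Flat sets

Let $B$ be a connected graph. For disjoint nonempty node sets $X,Y$, we call $X|Y$ a *split* of $X\cup Y$ if $X$ and $Y$ lie in disjoint connected subgraphs, and we call $X,Y$ its *sides*. The subgraphs can be grown to cover all nodes, so splits extend to larger sets. Note that $ab|cd$ is a split exactly when there are disjoint $a$–$b$ and $c$–$d$ paths.

**Lemma 3.** *Let $B$ be 2-connected and let $X|Y$ be a split with $|Y|\ge2$. Then $(X+y)|(Y-y)$ is a split for at least two nodes $y\in Y$.*

*Proof.* Partition the nodes into connected sets $V_1\supseteq X$ and $V_2\supseteq Y$, and fix $y_0\in Y$. Choose an end-block $D$ of $B[V_2]$, with cut node $c$, such that $y_0\notin D-c$. If $B[V_2]$ is a single block, take $c=y_0$. Since $B-c$ is connected, some node of $D-c$ has a neighbor in $V_1$. Move it to $V_1$, and repeat until a node of $Y$ moves. That node is not $y_0$, and $y_0$ was arbitrary. $\square$

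So in a 2-connected graph, at least two of the three pairings of any four nodes are splits. A set $S$ is *flat* if each of its 4-subsets has a *missing* pairing, that is, one that is not a split. In the language of Bandelt and Dress [2], the splits of $S$ are weakly compatible.

**Lemma 4.** *Let $S$ be flat in a 2-connected graph $B$, with $|S|\ge3$. There is a cycle $C$ on node set $S$ whose proper intervals are exactly the sides of splits of $S$. Moreover, $C$ is a minor of $B$ with each node of $S$ in its own branch set.*

*Proof.* If a side containing $x$ could be extended by each of $a,b,c$, then $\{x,a,b,c\}$ would not be flat. By Lemma 3, every side omitting at least two nodes therefore has exactly two extensions. So the two-element sides form a 2-regular graph $C$.

By Lemma 3 again, every side of size at least three is the union of two smaller intersecting sides. Hence all sides are connected in $C$. Since $S-s$ is a side for every $s\in S$, the graph $C$ is a cycle. Counting extensions shows that every proper interval is a side.

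A node $w\notin S$ has a neighbor $w'$ that is not a cut node of $B-w$, and $B/ww'$ is 2-connected. Contract until only $S$ remains. No split is created, so the two-element sides are still the edges of $C$, and they are now adjacent pairs. $\square$

From now on, a *block* of a network is a block of $H$ other than a loop or a cut arc. The *terminals* of a block $B$ are its nodes incident with an arc outside $B$. An *ear* of $B$ is a path between two terminals with no arc or inner node in $B$. Every ear contains an even arc.

Two disjoint ears, with ends $x,x'$ and $y,y'$, are *twisted* if both $xy|x'y'$ and $xy'|x'y$ are splits in $B$. A network is *flat* if every block has a flat terminal set and no twisted ears.

Let $G$ be 2-connected and flat, with $F\neq\emptyset$. For each block $B$, let $C_B$ be the cycle on its terminals given by Lemma 4 (a digon if there are only two), oriented cyclically. No two disjoint ears have ends alternating on $C_B$, since they would be twisted. Let $G^\circ$ be obtained by replacing every block $B$ with $C_B$.

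**Observation 1.** *Every minimal cut of $G^\circ$ has at most two arcs in each $C_B$.*

*Proof.* Otherwise its shores contain disjoint paths whose ends alternate on $C_B$. View their subpaths outside $C_B$ as chords. These chords cannot be drawn in a disc without crossings, so two of them have alternating ends. By Lemma 4, they give disjoint ears of $B$ with alternating ends. $\square$

### 2.3 Flat networks are priceable

A subspace $W\subseteq\mathbb R^E$ is *regular* if its nonzero vectors of minimal support are multiples of $\{0,\pm1\}$-vectors. A *circuit* is a minimal set of coordinates that are linearly dependent on $W$. We use the following standard facts about regular spaces (see [15]):

- Dependencies on circuits have coefficients $\pm1$.
- The circuits are the same modulo 2.
- Coordinate projections are regular.
- Intersections with integral boxes are integral.

Circulations form a regular space whose circuits are the minimal cuts.

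Call $D\subseteq E$ *thin* if $\chi(D)\in W$ and every circuit has at most two elements in $D$. A dependency on a circuit then involves $D$ only through one difference $x_f-x_{f'}$, if at all. For $\gamma,q\in\mathbb Z^D$, write $\gamma\preceq q$ if each $\gamma_f-\gamma_{f'}$ lies between 0 and $q_f-q_{f'}$.

**Lemma 5.** *Let $W$ be regular.*

*(a) If $D$ is thin, $x\in W$ is integral and $\gamma\preceq x_D$, then some integral $g\in W$ has $g_D=\gamma$ and $g\sqsubseteq x$ outside $D$.*

*(b) Let $D_1,\dots,D_k$ be disjoint thin sets. Assume that whenever the odd coordinates of an integral vector of $W$ lie in $D_i\cup D_j$, they form $\emptyset$, $D_i$, $D_j$ or $D_i\cup D_j$. Append as new coordinates all differences $x_f-x_{f'}$ with $f,f'$ in the same $D_i$. The resulting space is regular, and every $D_i$ is thin in it.*

*Proof.* (a) By Farkas' lemma and conformal decomposition, it suffices to satisfy the dependency of each circuit separately. Outside $D$ take $g=\theta x$, with $\theta\in[0,1]$ chosen so that $\gamma_f-\gamma_{f'}=\theta(x_f-x_{f'})$ for the difference involved.

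(b) By induction, it suffices to append the differences within $D_1$. Let $x$ be an integral vector of minimal support in the enlarged space. If $x_{D_1}=0$, then $x$ has minimal support in $W$. Otherwise we may assume that its maximum on $D_1$ is positive, attained exactly on $J$. By (a) with $\gamma=\chi(J)$ and by minimality, we may rescale so that $x_{D_1}=\chi(J)$.

No nonzero vector of $W$ vanishes both on $D_1$ and on the zeros of $x$. So each remaining coordinate forms a circuit with some of these coordinates, and thinness shows that its value is $0$ or $\pm1$. This proves regularity. For thinness we need the following.

**Claim.** *If disjoint circuits $K_1,K_2$ both meet $D_1$ and $D_j$, $j\ne1$, then $K_1\cup K_2$ contains a third circuit.*

*Proof of Claim.* Suppose not, and put $D=D_1\cup D_j$. Add elements outside $D$ to $K_1\cup K_2$ to obtain a maximal set $S$ with no third circuit. The set $Q=K_1\cap D$ meets $K_1$ and $K_2$ evenly. So there is an integral $a\in W$ whose odd coordinates within $S$ form $Q$.

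Each $e\notin S\cup D$ lies in a circuit $K\subseteq S+e$. If $K$ misses $K_1$ or $K_2$, then $|K\cap Q|$ is even. Otherwise $K\triangle K_1$, $K\triangle K_2$ and $K\triangle K_1\triangle K_2$ are circuits too. Thinness then forces $|K\cap K_1\cap D_1|=|K\cap K_1\cap D_j|=1$, so again $|K\cap Q|$ is even. Thus $a_e$ is even. The odd coordinates of $a$ lie in $D$ and meet $K_1$ but not $K_2$, contrary to the assumption in (b). This proves the claim.

Append one difference $\delta=x_f-x_{f'}$ at a time, and let $K\ne\{\delta,f,f'\}$ be a circuit containing $\delta$. Then $K\triangle\{\delta,f,f'\}$ is either an old circuit, or the disjoint union of old circuits $K_1\ni f$ and $K_2\ni f'$ containing no third circuit. In both cases $|K\cap D_1|\le2$. For $j\neq1$, we get $|K\cap D_j|\le2$ from thinness in the first case and from the claim in the second. $\square$

The argument for (a) also applies to a block $B$ with flat terminal set, because a minimal cut of $B$ that separates terminals divides $C_B$ into two intervals. This gives the following.

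**Observation 2.** *Let $d$ be an integral flow on $B$, and let $\gamma\preceq q$ be integral flows on $C_B$, with $\partial d=\partial q$. Then some integral $g\sqsubseteq d$ has $\partial g=\partial\gamma$.*

**Theorem 5.** *Flat networks are priceable.*

*Proof.* We use induction on the number of nodes. We may assume that $G$ is 2-connected and not a star network. If $H$ has no cycle, then $\Lambda_2=2\mathbb Z^E$ and ordinary flow duality applies. So let $B$ be a block, and let $\varphi$ have minimum $\mu$ on $\Lambda$. For an integral flow $p$ on $C_B$, define

$$f(p)=\min\{\varphi(x): x\text{ on }E(B),\ \partial x=2\partial p\},$$
$$h(p)=\min\{\varphi(x): x\text{ on }E\setminus E(B),\ \partial x=-2\partial p\}.$$

Here $x$ is integral and even on $F$, and only the indicated arcs contribute to the cost. Both functions are invariant under adding the all-ones vector, and $f+h\ge\mu$.

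We show that both are submodular. Let $x,x'$ attain the minima at $p,p'$, and put $d=x'-x$. By (3), it suffices to find $g\sqsubseteq d$ such that $x+g$ is feasible for $p\vee p'$. For $f$, apply Observation 2 with $q=2(p'-p)$ and $\gamma=q^+$.

For $h$, note that $d$ is even outside the blocks, and that on each block $B'\ne B$ its boundary is $2\partial q'$ for some integral flow $q'$ on $C_{B'}$. Form an integral circulation $s$ of $G^\circ$ from $p'-p$ on $C_B$, these flows $q'$, and $d/2$ elsewhere.

By Observation 1, Lemma 5(b) applies to the cycles that replace the blocks. Apply Lemma 5(a) in the enlarged space. We obtain an integral circulation $s'$ with $s'=(p'-p)^+$ on $C_B$, $s'\preceq s$ on every other $C_{B'}$, and $s'\sqsubseteq s$ elsewhere. Observation 2 converts $2s'$ into the required $g$.

Take $m,\nu$ from Theorem 3. The entries of $m$ sum to zero, so $m^\top p=\sigma^\top(2\partial p)$ for a half-integral $\sigma$ on the terminals. Apply Lemma 2 to $B$, with $U$ the set of non-terminals. It extends $\sigma$ to $B$ so that $\varphi^\sigma\ge\nu$ on $\Lambda_2(B)$.

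Each component of $H-E(B)$ contains at most one node of $B$. Extend $\sigma$ to be constant on these components. Then $\varphi^\sigma$ is an integer-valued cost on $G/B$. Every vector of $\Lambda(G/B)$ has even boundary at each terminal of $B$, so its cost is at least $\mu-\nu$.

The network $G/B$ is flat, because disjoint ears in it lift to disjoint ears in $G$. By induction there is a potential, zero at the contracted node, that extends the bound $\mu-\nu$ to $\Lambda_2(G/B)$. Adding it to $\sigma$ completes the proof. $\square$

## 3 General case

### 3.1 Minors and 2-separations

A *minor* of a network is obtained by the following operations:

- deleting an arc or an isolated node;
- contracting an arc of an admissible forest, that is, a plain non-loop or an even arc joining two components of $H$;
- declaring a cut arc of $H$ to be even.

These induce minor operations on the matrix. Admissible forests are related by pivots on entries $\pm1$. Contraction deletes a row, and the third operation halves a row. Deleting an arc that some admissible forest avoids deletes a column. After the third operation, any other arc is either of that kind or a cut arc of $G$, whose row is zero.

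Call a network *clean* if it has no $N_3$ or $N_7$ minor, up to reversing arcs.

A *2-separation* $(G_1,G_2)$ divides the arcs between two subgraphs that have at least three nodes each and share exactly two nodes $u,v$. Let $G$ be 2-connected with $F\ne\emptyset$. The two *parts* of the separation are obtained by adding to $G_i$, between $u$ and $v$:

1. an even arc, if $G_1$ or $G_2$ has no plain $u$–$v$ path;
2. otherwise a plain arc, together with a parallel even arc if $G_{3-i}$ has an even arc.

Both parts are proper minors of $G$. In the first case, contract a $u$–$v$ path of $G_{3-i}$ to one arc. If this arc is plain, it is a cut arc of the remaining plain graph. In the second case, 2-connectivity joins the ends of an even arc to a plain $u$–$v$ path by disjoint paths within $G_{3-i}$.

**Lemma 6.** *If all minors of both parts are priceable, then so is $G$.*

*Proof.* We begin with a property of priceable networks. Let $d\in\Lambda$ and $d_e\in\{3,4\}$. Then some $g\in\Lambda$ has $g\sqsubseteq d$ and $g_e=2$.

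To see this, charge $x_e$ its distance from $[d_e-2,2]$, and every other $x_a$ its distance from the interval between 0 and $d_a$. The vectors $2\chi(e)$ and $d-2\chi(e)$ of $\Lambda_2$ have cost zero and opposite boundaries. So the minimum on $\Lambda$ is zero. If $g$ attains it, then $g$ or $d-g$ is as required.

Now fix a cost, and translate so that $0$ is optimal and all $\varphi_e(0)=0$. Let $h_1(t)$ be the least cost of an integral flow of value $t$ from $u$ to $v$ in $G_1$ that is even on $F$. Define $h_2(t)$ likewise in $G_2$, from $v$ to $u$. Then $h_1(0)=h_2(0)=0$ and $h_1+h_2\ge0$.

*Case 1: one side has no plain $u$–$v$ path.* Then $\Lambda_2(G)=\Lambda_2(G_1)\times\Lambda_2(G_2)$. By the property above and (3), both $h_i$ are convex on $2\mathbb Z$. So some $\lambda\in\frac12\mathbb Z$ has $h_1(t)+\lambda t\ge0$ and $h_2(t)-\lambda t\ge0$ for all even $t$.

Price the two parts with costs $\lambda t$ and $-\lambda t$ on the added return arcs. This forces $\pi_u-\pi_v=\lambda$ in both, so the potentials combine.

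*Case 2: both sides have plain $u$–$v$ paths.* The two restrictions of a vector of $\Lambda_2$ have the same *type*. Either both boundaries are even, or both are odd exactly at $u$ and $v$.

Let $\lambda,\kappa\in\frac12\mathbb Z$ with $\lambda-\kappa\in\mathbb Z$. Call $(\lambda,\kappa)$ *good for $G_1$* if some $\pi$ with $\pi_u-\pi_v=\lambda$ gives $\varphi^\pi\ge0$ on the even type and $\varphi^\pi\ge\kappa$ on the odd type. Define *good for $G_2$* in the same way, with $-\kappa$ in place of $\kappa$. We need a pair that is good for both.

Let $o(t)\in\{0,1\}$ be the parity of $t$. If $G_2$ has an even arc, then $(\lambda,\kappa)$ is good for $G_1$ provided

$$h_1(t)+\lambda t\ge\kappa\,o(t)\quad\text{for all }t. \tag{4}$$

Indeed, price the first part with cost $\lambda t$ on the even return arc. On the plain return arc use a cost that equals $0$ at 0, equals $\lambda-\kappa$ at 1, and rises steeply outside $[0,1]$. Symmetrically, if $G_1$ has an even arc, the pair is good for $G_2$ provided

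$$h_2(t)-\lambda t\ge-\kappa\,o(t)\quad\text{for all }t. \tag{5}$$

Suppose one side, say $G_2$, has no even arc. Then $h_2$ is convex. Price the first part with cost $h_2$ on the return arc, and put $\lambda=\pi_u-\pi_v$ and $-\kappa=\min_{t\text{ odd}}(h_2(t)-\lambda t)$. This pair is good for $G_1$ and satisfies (5).

Suppose both sides have even arcs. Apply the opening property, with $d_e=3$, to $G_i$ with a plain return arc. By (3), the function $\delta_i(t)=h_i(t+1)-h_i(t-1)$ is nondecreasing. By symmetry assume $\delta_1(0)+\delta_2(0)\le0$. Since $\delta_1(1)+\delta_2(1)\ge0$, there is an integer $2\lambda$ with

$$\delta_1(0)\le-2\lambda\le\delta_1(1),\qquad \delta_2(0)\le2\lambda\le\delta_2(1).$$

The left sides of (4) and (5) are then minimized at 0 among even integers and at 1 among odd integers. Both inequalities hold with $\kappa=h_1(1)+\lambda$. $\square$

### 3.2 Linkages in a block

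In the rest of Section 3, lower-case letters such as $x$ denote nodes. We use Menger's theorem in its augmenting form: a family of disjoint $S$–$W$ paths that is not maximum can be replaced by a larger one that retains all its ends in $W$.

**Observation 3.** *Let the nodes of a connected graph be colored red and blue, each color class being connected. Let $P_1,\dots,P_k$ be disjoint paths with both colors among their ends. After rerouting these paths, with the same ends and still disjoint, we can partition the nodes into connected monochromatic* pieces *so that:*

- *each piece meets the paths in exactly one maximal monochromatic subpath;*
- *no two pieces of the same path and the same color are adjacent.*

*Proof.* Choose paths with the fewest color changes, and grow their maximal monochromatic subpaths within the color classes. A forbidden adjacency would give a path with fewer color changes. $\square$

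Given distinct nodes $p,q,b,c$, call $b,c$ *incomparable with respect to $p,q$* if both $pb|qc$ and $pc|qb$ are splits, and *comparable* otherwise. In a flat set, two nodes are comparable exactly when they lie on the same arc between $p$ and $q$. The next lemma goes back to Duffin [8].

**Lemma 7.** *If $b,c$ are incomparable with respect to $p,q$ in a connected graph, then there are four disjoint connected sets, containing $p,b,q,c$ respectively, that are adjacent in this cyclic order.*

*Proof.* Apply Observation 3 to a $p$–$b$ path and a $c$–$q$ path, with the coloring given by $pc|qb$. Place the pieces on a circle in the order $p,\dots,b,c,\dots,q$, and draw monochromatic adjacencies as chords. The colors alternate, so two chords cross. Both join the two paths. Cut each path between the ends of these chords. $\square$

Suppose the four sets lie in $H$, and there are disjoint $p$–$q$ and $b$–$c$ paths that otherwise avoid them and each contain an even arc. Then we obtain an $N_3$ minor. In particular, *a clean network has no twisted ears*.

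**Lemma 8.** *Let $B$ be 2-connected.*

*(a) A non-flat 5-set contains a pair $pq$ that is a side of each of its missing pairings. In particular, it has at most three flat 4-subsets.*

*(b) If $\{p,q\}\cup S'$ is flat for every $S'\subseteq S$ with $|S'|\le3$, then $\{p,q\}\cup S$ is flat. The hypothesis holds if the nodes of $S$ are pairwise comparable with respect to $p,q$.*

*Proof.* (a) Form the Petersen graph on the ten pairs, with disjoint pairs adjacent. Let $N$ be the set of pairs that are not sides of a split of the 5-set. The missing pairings are exactly the edges inside $N$.

By Lemma 3, a pair outside $N$ has at most one neighbor in $N$. So $N$ contains the unique common neighbor of any two of its nonadjacent members. Hence $N$ is connected, and any three-edge path in $N$ closes to a pentagon. The edges of a pentagon give five different 4-subsets, which would make the set flat. Therefore $N$ is contained in a star of the Petersen graph, whose center is the required pair.

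(b) Only 4-subsets of $S$ need checking. Adding $p$ to one gives a 5-set with four flat 4-subsets, which is flat by (a). Now let $a,b,c$ be pairwise comparable. If $\{p,q,a,b,c\}$ were not flat, the pair given by (a) would have to be $pq$. But the three missing pairings separate $p$ from $q$. $\square$

For a 2-separation $(B_1,B_2)$, write $B_i^\circ=V(B_i)\setminus V(B_{3-i})$.

**Lemma 9.** *Let $B$ be 2-connected and $|S|=3$. Suppose $S+b$ and $S+c$ are flat but $S+b+c$ is not. Then there is a 2-separation $(B_1,B_2)$ with $S\subseteq V(B_2)$ and $b,c\in B_1^\circ$, such that $b,c$ are incomparable with respect to the two common nodes.*

*Proof.* By Lemma 8(a), $S=\{p,x,q\}$, where $pq|xb$ and $pq|xc$ are missing and $b,c$ are incomparable with respect to $p,q$. Lemma 7 gives a cycle $C$ and disjoint paths, possibly trivial, from $p,b,q,c$ to nodes $p',b',q',c'$ in this order on $C$. Let $W$ be $C$ together with the paths from $b$ and $c$. Then $W-\{p',q'\}$ has a component containing $b$ and one containing $c$, each adjacent to both $p'$ and $q'$.

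Suppose there are three disjoint $S$–$W$ paths. We may take their ends to be $p',q'$ and, say, a node $w$ in the component of $b$. If $x$ is joined to $w$, then $pq|xb$ is a split. Otherwise $pq|xc$ is a split. Both are impossible.

So two nodes separate $S$ from $W$. One lies on the $p$–$p'$ path and the other on the $q$–$q'$ path, and they give the separation. $\square$

### 3.3 Three-connected networks

**Theorem 6.** *A clean, loopless, 3-connected network is a star network or is flat.*

*Proof.* Suppose it is neither. There are no twisted ears, so some block $B$ has a non-flat terminal set $T$, and $|T|\ge4$. A *fragment* is an arc outside $B$ with both ends in $B$, or a component of $G-V(B)$ together with its arcs to $B$. Any two nodes at which a fragment attaches to $B$ are joined by an ear in it.

**Claim 1.** *There are two disjoint ears.*

*Proof of Claim.* Let $O$ be the union of the fragments. Gallai's theorem [16, Theorem 73.1] states that the maximum number of disjoint paths in $O$, each joining two terminals, is

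$$\min_X\Big(|X|+\sum_K\lfloor|K\cap T|/2\rfloor\Big),$$

where $K$ ranges over the components of $O-X$. Each component of $O$ has at least two terminals, so $X=\emptyset$ gives at least 2. If $X=\{r\}$ gives 1, each component of $O-r$ has at most one terminal, and by 3-connectivity it has no other node. Then every even arc meets $r$, a contradiction. This proves the claim.

**Claim 2.** *The attachments of each fragment form a flat set.*

*Proof of Claim.* If there is another fragment, take an ear in it, with ends $p,q$. The attachments other than $p,q$ are pairwise comparable with respect to $p,q$, so Lemma 8(b) applies.

If there is only one fragment, grow the interiors of two disjoint ears to partition its interior into two connected sets. This gives a partition $T=S\cup S'$, with $|S|,|S'|\ge2$, such that any pair in $S$ and any pair in $S'$ are joined by disjoint ears. By Lemma 8(b), either class together with two nodes of the other is flat. Every 4-subset of $T$ lies in such a set. This proves the claim.

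**Claim 3.** *There is no 2-separation $(B_1,B_2)$ of $B$, with common nodes $p,q$, such that $B_2$ contains both ends of an ear $e$, and $B_1^\circ$ contains two terminals incomparable with respect to $p,q$.*

*Proof of Claim.* Choose one with $B_1$ minimal. Comparability is an equivalence relation on $T\cap B_1^\circ$. Indeed, suppose $t$ is comparable with two incomparable terminals $b,c$. Then Lemma 9, applied to $\{p,q,t\}$ in $B_1+pq$, gives a smaller $B_1$. Call the equivalence classes *chains*. There are at least two.

Since $G-\{p,q\}$ is connected, some ear $g$ joins a node $z\in B_2^\circ$ to a node $z'\in B_1^\circ$. We record three facts.

(i) *If $x\in V(B_2)-z$ and $b,c$ lie in different chains, then $\{z,x,b,c\}$ is not flat.* Joining $\{z,x\}$ to $\{p,q\}$ by disjoint paths in $B_2$ gives two pairings. For the third, assume $x\ne q$ and use the connected graphs $B_2-q$ and $B_1-p$.

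(ii) *If an ear disjoint from $g$ has both ends $b,b'$ in one chain, then $z'$ is in that chain.* Suppose not, and let $pb'|qb$ be the missing pairing. Extend the split $pb|qz'$ to include $b'$. By Lemma 3 in $B_1+pq$, we can put $b'$ on the side of $q$. Adding $B_2-q$ to the side of $p$ gives $zb|z'b'$. Symmetrically, $qb'|pz'$ gives $zb'|z'b$. So the ears are twisted.

(iii) *There are no two disjoint paths, each with an even arc and with no inner node in $B_1$, such that one joins $p$ to $q$ and the other joins two different chains.* This is Lemma 7 in $B_1$.

Suppose some ear joins nodes $b,c$ of different chains. The ear $e$ extends within $B_2$ to a $p$–$q$ path. By (iii), the two ears meet, so they lie in one fragment $D$. By (i) and Claim 2, $z$ is not an attachment of $D$, so $g$ is not in $D$. Say $b$ is not in the chain of $z'$. An ear in $D$ from $b$ to an end of $e$ is disjoint from $g$, and by (i) they are twisted. Hence no ear joins different chains.

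Let $b$ lie in a chain other than that of $z'$. By what we just proved, an ear starting at $b$ can meet $g$ only at $z$. By (i) and (ii), it does meet $g$. So all ears from $b$ end at $z$. Using one of them in place of $g$, we see that all ears from $B_1^\circ$ end at $z$. By 3-connectivity they are single arcs.

Thus $\{p,q\}$ separates $B_1^\circ$ from the rest of $G-z$. Some even arc avoids $z$, and it has no end in $B_1^\circ$. Since $G-z$ is 2-connected, this arc lies on a $p$–$q$ path avoiding $B_1^\circ\cup\{z\}$. Together with the path $b,z,z'$, this contradicts (iii). This proves the claim.

**Claim 4.** *There are three disjoint ears such that the ends of any one, together with any one end of each of the others, form a non-flat set.*

*Proof of Claim.* For an ear $e$ and terminals $b,c$ not on it, write $b\sim_e c$ if $b,c$ and the ends of $e$ form a flat set. By Lemma 9 and Claim 3, if $t\sim_e b$ and $t\sim_e c$, then $t,b,c$ and the ends of $e$ form a flat set. So $\sim_e$ is an equivalence relation. By Lemma 8(b), each class together with the ends of $e$ is flat. The ends of an ear disjoint from $e$ are equivalent.

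Take disjoint ears $e,f$. By the above, there is a unique maximal flat set $\Phi\subseteq T$ containing their four ends. Let $g$ be an ear starting at some $t\in T\setminus\Phi$.

Suppose $g$ meets $e\cup f$, say first on $e$. Then an ear disjoint from $f$ joins $t$ to an end of $e$, which forces $t\in\Phi$. So $e,f,g$ are disjoint. Their six ends do not form a flat set, so for each of the three ears the other two lie in different classes. This proves the claim.

We now reduce to a 3-connected graph. Consider a 2-separation of $B$ with the ends of one of our ears, say $e$, in $B_2$, and the ends of $f,g$ in $B_1$. The ends of $e$ can be matched to the common nodes by disjoint paths of $B_2$ in only one way, since $e,f$ are not twisted. By Claim 4, an end of $f$ and an end of $g$ are then incomparable in $B_1$. This contradicts Claim 3.

So every 2-separation that keeps the ends of each of the three ears together has all six ends on one side. Replace the other side by an edge, and repeat. We obtain a graph $B'$ of which $B$ contains a subdivision. Adding three edges for $e,f,g$ and identifying parallel edges gives a simple 3-connected graph. Apply Theorem 4.

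*Case 1: the three edges form a cut.* Each shore is 2-connected. Otherwise a cut node would cut off a subgraph containing at most one of the three ends, contradicting 3-connectivity. By Lemma 4, each shore has a triangle minor on its three ends.

Let $x,x'$ be the ends of one ear, and let $y,z$ be ends of the other two. By Claim 4, $xx'|yz$ is a split. An $x$–$x'$ path avoiding $y,z$ can cross the cut only along $xx'$, so this edge belongs to $B'$. The two triangles, the three resulting plain rungs and the ears give an $N_7$ minor, a contradiction.

*Case 2: the three edges lie on a cycle.* Then $B$ has disjoint paths $P_i$ from $u_i$ to $v_i$, and the ears join $v_i$ to $u_{i+1}$, with indices modulo 3.

We first show that, for some two ears, the pairing that separates their $u$-ends from their $v$-ends is a split. By Claim 4, some split alternates around the cycle. Apply Observation 3 to it, and place the pieces in cyclic order. As in Lemma 7, two chords cross.

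By symmetry, both chords have an end on $P_1$, and their other ends lie either on $P_2$ and $P_3$, or both on $P_2$. The first possibility gives $u_1u_2|v_1v_3$. The second gives $u_1u_2|v_1v_2$, using exactly the pieces of $P_1$ and $P_2$. The union of the pieces of $P_3$ is adjacent to one of these two sides, which gives $u_2u_3|v_1v_2$ or $u_1u_2|v_1v_3$.

Rename so that these two ears have ends $x,x'$ and $y,y'$, and the third has ends $z,z'$. The three paths are then $P$ from $x'$ to $z$, $P'$ from $y'$ to $z'$, and $Z$ from $x$ to $y$. We have shown that $xy'|x'y$ is a split, so $xy|x'y'$ is missing. Hence $Z$ separates $P$ from $P'$, and both $x'z|xz'$ and $y'z'|yz$ are splits. As no ears are twisted,

$$xy|x'y',\qquad xz|x'z',\qquad y'z|yz'\qquad\text{are all missing.} \tag{6}$$

By Claim 4, $xy|zz'$ is a split. Apply Observation 3 with $x,y$ red and $z,z'$ blue. By (6), no piece of $P$ is adjacent to a piece of $P'$. So some blue piece $D$ of $Z$ is adjacent to pieces of both $P$ and $P'$. Let $X\ni x$ and $Y\ni y$ be the unions of the pieces of $Z$ on either side of $D$.

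The red class is connected, so some red piece of $P$ or $P'$ is adjacent to both $X$ and $Y$. By symmetry it belongs to $P$. Let $L$ be the union of the pieces of $P$ from $x'$ up to and including this one. Let $\Omega\ni z$ be the union of the remaining pieces of $P$, and let $R$ be the union of the pieces of $P'$.

If a blue piece in $L$ were adjacent to $D$, we could join $x'$ to $z'$ through $D\cup R$, and $z$ to $x$ through the red piece. This contradicts (6). Hence each of $L$ and $D$ is adjacent to each of $X,Y,\Omega$.

Choose in $D$ a tree consisting of three paths, possibly trivial, from a node $c$ to neighbors of $X,Y,\Omega$. Add the last two paths, without $c$, to $Y$ and $\Omega$ respectively. Let $Q$ be the first path, and put $W=L\cup X\cup Y\cup\Omega\cup Q$. Let $K$ be the component of $B-W$ containing $P'$.

A neighbor of $K$ in $L\cup Y$ would give $xz|x'z'$, and a neighbor in $\Omega$ would give $xy|x'y'$. Since $D\cup R$ is connected, $K$ has a neighbor on the tree, which must lie on $Q$. Let $k$ be the one closest to $c$. Shorten $Q$ to end at $k$, and add the rest of it to $X$.

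All neighbors of $K$ now lie in $X\cup\{k\}$. By 2-connectivity there are disjoint paths through $K$ from $\{y',z'\}$ to $W$, one ending at $k$ and the other in $X$. If $y'$ is joined to $k$, use the connected sets $Q\cup\Omega$ and $X\cup L\cup Y$. If $z'$ is joined to $k$, use $Q\cup Y$ and $X\cup L\cup\Omega$. Either way $y'z|yz'$ is a split, contradicting (6). $\square$

### 3.4 Proof of Theorem 1

The inequalities (2) are Chvátal inequalities with integral right-hand sides, so (b) implies (a) by Edmonds and Giles [9]. Neither $A_3$ nor $A_7$ has the Edmonds–Johnson property [5], so (a) implies (c).

If (c) holds, the network is clean. By Lemma 1, it remains to show that every clean network is priceable. Let $G$ be a counterexample with the fewest nodes and arcs. It is 2-connected and loopless. By Lemma 2 it is not a star network, and by Theorem 5 it is not flat. In particular it has at least four nodes. By Lemma 6 it has no 2-separation. This contradicts Theorem 6. $\square$

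## 4 Polynomial time solvability

**Theorem 7.** *Given a network matrix $M$ and a set $I$ of columns, one can decide in polynomial time whether $M_I$ has the Edmonds–Johnson property. If it does, linear optimization over the integral solutions of (1), with $A=M_I$, can be performed in polynomial time.*

*Proof.* A digraph representing $M$ can be found in polynomial time [15, Chapter 20]. By Lemma 1 and Section 3.4, a network is clean if and only if it is priceable.

Treat the blocks of $G$ separately, and accept star networks and networks with at most three nodes. If there is a 2-separation, recurse on its two parts. This is correct because the parts are minors, and by Lemma 6. Each part has at least three nodes, and together they have $|V|+2$ nodes and at most $|E|+4$ arcs. So the number of calls is linear.

For a 3-connected network that is not a star network, Theorems 5 and 6 reduce the problem to testing flatness. This amounts to polynomially many instances of the two disjoint paths problem, which is solvable in polynomial time [17].

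For optimization, it suffices by the ellipsoid method to separate (2) at a point $x$ within the bounds. Subdivide each plain arc $e$ into two edges of weights $x_e-\alpha_e$ and $\beta_e-x_e$, labeled by the parities of $\alpha_e$ and $\beta_e$. Some inequality (2) is violated exactly when there is a cut of weight less than 1 with odd label sum. (If such a cut contains both halves of $e$, then $\alpha_e=\beta_e$ and both can be dropped.) This is a minimum odd cut problem, which is solvable in polynomial time [14]. $\square$
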